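# Polynomially Many Stationary Points for Well-Conditioned P-norm and Point-Charge Problems in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the stationary points of objectives that have $n$ terms with exponent $p<1$ and a fixed number $m$ of unknowns. Eliminating the fractional powers gives bounds exponential in $n$. For data in general position we prove the bound $(nH)^C$, where $H$ is an explicit condition number and $C$ depends only on $m$ and $p$. It holds for $L_p$-penalized sparse coding with rational $p\in(0,1)$ and a data matrix of full column rank. It also holds for weighted sums of $p$-th powers of distances, for every real $p<1$. The case $p=-1$ is Maxwell's problem: $n$ non-zero integer charges at integer points of $\mathbb R^3$, no four coplanar and all entries at most $H$ in absolute value, have at most $(nH)^C$ equilibria. A polynomial bound independent of $H$ remains open.

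## 1. Introduction

Penalties with exponent $p<1$ model heavy-tailed data well, but they produce objectives with many stationary points. Das Gupta and Kumar [6] proposed to handle this by listing the solutions of the optimality conditions, and asked when such a search stays polynomial. They studied projection onto the $L_p$ ball, for which iterative methods were later developed in [15, 16]. Projection is separable, so the search ends with equations in one unknown. We consider two problems in which several unknowns stay coupled:

1. the general sparse coding problem of [6, Sec. 3],
$$f(w)=|Y-Aw|^2+\beta\sum_{i=1}^n|\phi_i\cdot w|^p,\qquad w\in\mathbb R^m; \tag{1}$$
2. the robust location problem with objective $\sum_i q_i|x-a_i|^p$, whose stationary points outside $\{a_1,\dots,a_n\}\subset\mathbb R^m$ solve
$$\sum_{i=1}^n q_i|x-a_i|^{p-2}(x-a_i)=0. \tag{2}$$

For $m=3$ and $p=-1$, the solutions of (2) are the equilibria of $n$ point charges. Maxwell asserted that there are at most $(n-1)^2$ of them, which Arathoon, Ball and Kvalheim recently disproved (see [10]). The upper bounds for non-degenerate equilibria have decreased from $4^{n^2}(3n)^{2n}$ [11] to $5\cdot 9^{n+3}$ [17] and $2^n(3n-2)^3$ [8]. Enciso and Peralta-Salas [9] proved finiteness for charges of one sign, with a count that is again exponential.

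In one unknown, sums of radicals have polynomially many zeros [2, 13]. Binyamini et al. [2] describe a polynomial bound for point charges in space as a long-standing open problem.

### 1.1. Stationarity conditions and the explosion of branches

Three sources of exponential cost are distinguished in [6]: the choice of the vanishing terms, the branches met during elimination, and the roots of the equations that remain. For fixed $m$, the first is polynomial. The difficulty is in the other two. If the exponent has denominator $b$, the $n$ fractional powers have $b^n$ joint determinations, or *sheets*. Bézout's theorem counts the roots on all sheets, although only one is relevant.

We show that the relevant sheet has polynomially many real roots when the data are well conditioned. The condition number $H$ bounds the size of the data, the reciprocals of the weights, and the reciprocals of the determinants that express general position. For (1) it also bounds $1/\sigma_{\min}(A)$. With $C=C(m,p)$, the results are as follows.

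- For rational $p\in(0,1)$, problem (1) has at most $(nH)^C$ stationary points (Theorem 3.2). A list that approximates each of them within $\eta$ can be computed in time polynomial in $H$, the input length and $\log(1/\eta)$ (Proposition 3.3).
- For every real $p<1$ and weights of any signs, equation (2) has at most $(nH)^C$ solutions, degenerate ones included (Theorem 4.2).

Bounds on the size of the equations do not suffice for this, since in two or more variables they do not control the number of isolated roots [5]. We also use the infinite slope of $|t|^p$ at the origin. In general position, it keeps the complex solutions on *every* sheet away from the places where the powers branch.

We then construct a holomorphic function $h$ that equals $1$ at a chosen point of a chosen sheet, while the sum of $|h|^2$ over all sheets is only polynomial. The number of solutions weighted by $|h|^2$ is a plurisubharmonic function of the right-hand side. It is therefore at most its average, which is easy to estimate.

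The construction of $h$ uses Hörmander's estimate [12] with Bombieri's logarithmic weight [3]. Napier and Ramachandran [14] applied such $L^2$ methods on coverings to topological questions.

## 2. Counting roots on one sheet

We write $|\cdot|$ for the Euclidean norm and $u\cdot v=\sum u_jv_j$, without conjugation. In this section, $C$ denotes constants that depend only on the dimension $M$.

Let $D\subset\mathbb C^M$ be the zero set of a non-zero polynomial, and let $\pi:X\to\mathbb C^M\setminus D$ be an unbranched holomorphic covering with finitely many sheets. Lengths, volumes and derivatives on $X$ are taken in the coordinate $x=\pi(\zeta)$. If the open ball of radius $r$ about $\pi(\zeta)$ misses $D$, then $B(\zeta,r)$ denotes its lift through $\zeta$.

Let $V\subset\mathbb C^M$ be an algebraic variety of pure dimension $k\ge1$, and let $G:X\to\mathbb C^k$ be holomorphic. A *root* is a point of $\pi^{-1}(V)$ at which $G=0$. For $K\ge2$ put
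$$W=\{\zeta\in\pi^{-1}(V):|G(\zeta)|<1/K\}.$$
We call the system **$K$-confined** if $\deg V\le K$ and every $\zeta\in W$ satisfies
$$|\pi(\zeta)|\le K,\qquad \operatorname{dist}(\pi(\zeta),D)\ge 1/K,\qquad \|G'(\zeta)\|\le K. \tag{3}$$
We assume this throughout the section. No estimate will depend on the number of sheets.

We use three standard facts.

**(F1)** [7, 12] Let $X_0$ be a Stein manifold with a local biholomorphism $\pi$ to $\mathbb C^M$. Suppose that $\varphi-c|\pi|^2$ is plurisubharmonic, where $c>0$. For every smooth $\bar\partial$-closed $(0,1)$-form $g$ with $\int|g|^2e^{-\varphi}<\infty$, there is a function $\psi$ with $\bar\partial\psi=g$ and
$$\int|\psi|^2e^{-\varphi}\le\frac2c\int|g|^2e^{-\varphi}.$$

**(F2)** [4] A proper holomorphic map with finite fibres, from a non-empty analytic set of pure dimension $k$ to a ball in $\mathbb C^k$, is a branched covering. Outside a nowhere dense analytic subset $\Sigma$ of the ball it is an unbranched covering. Its points carry positive integer multiplicities, equal to $1$ over the complement of $\Sigma$, with which the fibres vary continuously.

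**(F3)** [4] The $2k$-dimensional volume of $V\cap\{|x|\le R\}$ is at most $\deg V$ times the volume of the ball of radius $R$ in $\mathbb C^k$.

Put $X_0=\{\zeta\in X:|\pi(\zeta)|<2K\}$. A ball with a hypersurface removed is Stein, and so is any finite covering of it. Hence (F1) applies to $X_0$.

**Proposition 2.1.** *There is a radius $r=K^{-C}\le1/(4K)$ with the following property. For every $\zeta_0\in W$ there is a holomorphic function $h$ on $X_0$, with $h(\zeta_0)=1$, such that*

*(i) $\sum_{\pi(\zeta)=x}|h(\zeta)|^2\le K^C$ for every $x\in\pi(W)$;*

*(ii) $|h|\ge1/2$ on $B(\zeta_0,r)$, and $|h|<1/2$ on every other lift of the same ball.*

**Proof:** Let $x_0=\pi(\zeta_0)$. Choose a smooth cutoff $0\le\chi\le1$ that has compact support in $B(\zeta_0,1/K)$, equals $1$ on $B(\zeta_0,1/(2K))$, and satisfies $|\bar\partial\chi|\le CK$. Apply (F1) with
$$g=\bar\partial\chi,\qquad \varphi=|x|^2/K^2+2M\log|x-x_0|,\qquad c=K^{-2}.$$
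The support of $g$ lies in a single lifted ball, and $e^{-\varphi}\le(2K)^{2M}$ there. Thus $\int|\psi|^2e^{-\varphi}\le CK^4$.

The function $h=\chi-\psi$ is holomorphic, so $\psi$ is continuous. Since $|x-x_0|^{-2M}$ is not locally integrable, $\psi$ vanishes on $\pi^{-1}(x_0)$. Hence $h$ equals $1$ at $\zeta_0$ and $0$ at the other points over $x_0$. Also $e^\varphi\le e^4(3K)^{2M}$ on $X_0$, so $\int_{X_0}|h|^2\le K^C$.

Let $x$ be within $1/(2K)$ of a point of $\pi(W)$. By (3), the ball of radius $1/(2K)$ about $x$ lifts to disjoint balls in $X_0$. Adding the mean value inequalities on these balls gives
$$\sum_{\pi(\zeta)=x}|h(\zeta)|^2\le CK^{2M}\int_{X_0}|h|^2\le K^C.$$
This proves (i). Cauchy's estimate now gives $|h'|\le K^C$ on every lift of the ball of radius $1/(4K)$ about $x_0$, and (ii) follows. □

We use $|h|^2$ as a weight on the solutions of $G=y$.

**Proposition 2.2.** *With $h$ as above, $G:W\to\{|y|<1/K\}$ is a finite branched covering, and*
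$$N(y):=\sum_{\zeta\in W,\ G(\zeta)=y}|h(\zeta)|^2\le N_0:=K^C\qquad\text{for }|y|\le\frac1{2K},$$
*where the sum is taken with multiplicities.*

**Proof:** The points of $X$ that satisfy the first two inequalities in (3) form a compact set. The preimage in $W$ of a compact subset of $\{|y|<1/K\}$ is a closed subset of it. So $G|_W$ is proper. Its fibres are compact analytic subsets of the Stein manifold $X_0$, and are therefore finite. Thus (F2) applies.

The function $N$ is continuous. Outside $\Sigma$ it is locally a sum of squared moduli of holomorphic functions. Analytic sets are removable for continuous plurisubharmonic functions, so $N$ is plurisubharmonic on the whole ball.

By (3), the real Jacobian of $G$ along the smooth part of $W$ is at most $K^{2k}$. Changing variables, and then using Prop. 2.1(i) and (F3), gives
$$\int_{|y|<1/K}N(y)\le K^{2k}\int_W|h|^2\le K^C\operatorname{vol}_{2k}\big(V\cap\{|x|\le K\}\big)\le K^C.$$
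For $|y|\le1/(2K)$, the value $N(y)$ is at most the mean of $N$ over the ball of radius $1/(2K)$ about $y$. This mean is at most $K^C$. □

It follows that **$B(\zeta_0,r)$ contains at most $4N_0$ roots**, because each of them contributes at least $1/4$ to $N(0)$. The same weight shows that a small residual forces a root nearby.

**Proposition 2.3.** *There is an $L=K^C$ such that, if $\zeta_0\in W$, $0<\eta\le r$ and $|G(\zeta_0)|\le\eta^L$, then $B(\zeta_0,\eta)$ contains a root.*

**Proof:** Suppose that it contains none. Take $h$ from Prop. 2.1, and put $x_0=\pi(\zeta_0)$ and $y_0=G(\zeta_0)$. At most $4N_0$ roots have $|h|\ge1/2$. By Prop. 2.1(ii), their projections $x_1,\dots,x_l$ are all at distance at least $\eta$ from $x_0$. The polynomial
$$P(x)=\prod_{j=1}^l\frac{(x-x_j)\cdot\overline{(x_0-x_j)}}{|x_0-x_j|^2}$$
equals $1$ at $x_0$ and vanishes at $x_1,\dots,x_l$. On $\pi(W)$ it is bounded by $E=(2K/\eta)^{4N_0}$.

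Let $d$ be the least integer with $2^d\ge8EN_0$. Define
$$F=h^d\,(P\circ\pi),\qquad \Delta(y)=\prod_{\zeta\in W,\ G(\zeta)=y}(1-F(\zeta)),$$
again with multiplicities. The function $\Delta$ is continuous, and holomorphic outside $\Sigma$, so it is holomorphic. Since $F(\zeta_0)=1$, we have $\Delta(y_0)=0$.

Consider a fibre with $|y|\le1/(2K)$. Its points with $|h|<1/2$ satisfy
$$\sum|F|\le2^{2-d}EN_0\le1/2.$$
It has at most $4N_0$ other points, and $|F|\le N_0^{d/2}E$ at each of them. Since $\log E$ and $d$ are at most $K^C\log(1/\eta)$, we obtain
$$\log|\Delta(y)|\le\tfrac12+4N_0\log\big(1+N_0^{d/2}E\big)\le K^C\log(1/\eta).$$

For $y=0$, the function $F$ vanishes at the points with $|h|\ge1/2$. Hence $|\Delta(0)|\ge1-\sum|F|\ge1/2$. The Schwarz lemma gives
$$\tfrac12\le|\Delta(y_0)-\Delta(0)|\le4K\eta^{-K^C}|y_0|.$$
This contradicts $|y_0|\le\eta^L$ when $L$ is a large enough power of $K$. □

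A *real branch* consists of a union $\Omega$ of components of $\mathbb R^M\setminus D$ and a continuous map $\iota:\Omega\to X$ with $\pi\circ\iota=\mathrm{id}$. In our applications, $\iota$ selects the positive value of every fractional power.

**Theorem 2.4.** *There is a $Z=K^C$, with $C=C(M)$, such that the following holds for every $K$-confined system, every real branch and every $0<\eta\le1/Z$. The set*
$$\{x\in V\cap\Omega:|G(\iota(x))|\le\eta^Z\} \tag{4}$$
*contains at most $Z$ points at mutual distances at least $2\eta$. In particular, it is covered by $Z$ balls of radius $2\eta$, and $G\circ\iota$ has at most $Z$ zeros on $V\cap\Omega$.*

**Proof:** Take $Z\ge\max\{2/r,\ L,\ 4N_0(5K/r)^M\}$. Let $x_1,\dots,x_l$ be points of (4) at mutual distances at least $2\eta$. By Prop. 2.3, each ball $B(\iota(x_j),\eta)$ contains a root $\zeta_j$. These roots are distinct.

Choose a maximal $r/2$-separated subfamily of the $x_j$. It lies in the real ball of radius $K$, so it has at most $(5K/r)^M$ members. Each $x_j$ is at distance less than $r/2$ from some member $x_i$. The real segment between them misses $D$, so it lies in $\Omega$ and is lifted by $\iota$. Therefore $\zeta_j\in B(\iota(x_i),r)$. Each such ball contains at most $4N_0$ roots, so $l\le Z$.

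The bound on zeros follows by letting $\eta\to0$. □

## 3. General sparse coding problem

From now on, $S\lesssim T$ means $S\le(nH)^CT$ with $C=C(m,p)$, and $S\asymp T$ means that this holds in both directions.

Let $n\ge m$ and $H\ge2$. We call problem (1) **$H$-conditioned** if
$$\|A\|,\ |Y|,\ |\phi_i|,\ \beta,\ \beta^{-1}\le H,\qquad \sigma_{\min}(A)\ge\frac1H,\qquad |\det(\phi_{i_1},\dots,\phi_{i_m})|\ge\frac1H$$
for all distinct $i_1,\dots,i_m$. Here $\sigma_{\min}(A)=\min_{|w|=1}|Aw|$.

As in [6], the first-order condition is imposed only along directions that keep the vanishing terms at zero. Thus $w$ is *stationary* if it is a critical point of $f$ restricted to
$$E_I=\{w':\phi_i\cdot w'=0\text{ for all } i\in I\},\qquad I=\{i:\phi_i\cdot w=0\}.$$
Every local minimizer is stationary.

For $w\neq0$ we have $|I|<m$. Complete $I$ to a set $I\cup I'$ of $m$ indices, and use $(\phi_i\cdot w)_{i\in I'}$ as coordinates on $E_I$. This change of coordinates has singular values between $H^{-C}$ and $H^C$. The new determinants are ratios of two old ones. So the restricted problem has the form (1) and is $H^C$-conditioned.

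There are at most $(n+1)^m$ choices of $I$, and for each at most $(n+1)^m$ realizable sign patterns of the remaining terms. We call such a pair a *cell*. After changing the signs of some $\phi_i$, it suffices to count the solutions of
$$\sum_i(\phi_i\cdot w)^{p-1}\phi_i+Qw-v=0,\qquad \phi_i\cdot w>0\text{ for all }i,$$
where $Q=2A^TA/(\beta p)$ and $v=2A^TY/(\beta p)$.

All the hyperplanes $\phi_i\cdot w=0$ meet at the origin, so we separate scale from direction. Let $p=a/b$ with integers $0<a<b$. Write $w=z^bu$ with $z>0$ and $\phi_1\cdot u=1$. The equation becomes
$$G(u,z):=\sum_i(\phi_i\cdot u)^{p-1}\phi_i+z^{b-a}(z^bQu-v)=0. \tag{5}$$

In the notation of Sec. 2, take $M=m+1$, $V=\{\phi_1\cd u=1\}$ and $D=\{\prod_i\phi_i\cdot u=0\}$. The covering $X$ records a $b$-th root of each $\phi_i\cdot u$. The real branch uses the positive roots on $\Omega=\{\phi_i\cdot u>0\text{ for all }i\}$.

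**Proposition 3.1.** *System (5) is $K$-confined for some $K=(nH)^C$.*

**Proof:** Let $\varepsilon_0=(nH)^{-C_0}$ with $C_0$ large. Consider a complex point of $V$, on any sheet, at which $|G|\le\varepsilon_0$. Put
$$s=z^{b-a},\qquad t=z^b,\qquad \lambda_i=(\phi_i\cdot u)^{p-1},\qquad \varepsilon=\min_i\frac{|\phi_i\cdot u|}{|u|}.$$
Then $\Lambda:=\max_i|\lambda_i|=(\varepsilon|u|)^{p-1}$, and $\Lambda\ge|\lambda_1|=1$.

Suppose that $\varepsilon\le\varepsilon_0$. Until we reach a contradiction, the implied constants do not depend on $C_0$. Let
$$J=\{j:|\phi_j\cdot u|\le\sqrt\varepsilon\,|u|\}.$$
Any $m$ of the $\phi_j$ form a matrix with singular values $\asymp1$, so $|J|<m$. For $j\notin J$ we have $|\lambda_j|\le\varepsilon^{(1-p)/2}\Lambda$. By (5), the vector
$$e=\sum_{j\in J}\lambda_j\phi_j+stQu$$
therefore satisfies $|e|\lesssim|s|+\varepsilon_0^{(1-p)/2}\Lambda$.

Multiply the definition of $e$ by $\phi_i^TQ^{-1}$ for $i\in J$. The matrix $(\phi_i^TQ^{-1}\phi_j)_{i,j\in J}$ is real and positive definite, and its inverse has norm $\lesssim1$. Hence
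$$\Lambda\lesssim|e|+\sqrt\varepsilon\,|st||u|.$$
The definition of $e$ also gives $|st||u|\lesssim|e|+\Lambda$. For large $C_0$, the three estimates combine to
$$\Lambda+|st||u|\lesssim|s|.$$
So $s\ne0$, $|t||u|\lesssim1$, and $(\varepsilon|t||u|)^{p-1}=\Lambda/|s|\lesssim1$. Since $p<1$, it follows that $\varepsilon\gtrsim1$. This is a contradiction when $C_0$ is large enough.

Fix such a $C_0$, so that $\varepsilon>\varepsilon_0$. From $\phi_1\cdot u=1$ we get $|u|\asymp1$, and then $|\phi_i\cdot u|\asymp1$ for all $i$. Equation (5) gives $|z|^{b-a}|z^bQu-v|\lesssim1$, so $|z|\lesssim1$. These bounds imply (3). □

**Theorem 3.2.** *For rational $p\in(0,1)$, an $H$-conditioned problem (1) has at most $(nH)^{C(m,p)}$ stationary points.*

**Proof:** Apply Theorem 2.4 to (5) in each cell, and add the point $w=0$. □

### 3.1. Algorithm

Theorem 2.4 also tells us how accurately the equations must be evaluated in order to locate their roots.

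**Proposition 3.3.** *Fix $m$ and a rational $p\in(0,1)$. Suppose that we are given an integer $H$, an $H$-conditioned problem (1) with rational data, and a rational $0<\eta<1/2$. One can compute a list of at most $(nH)^C$ points such that every stationary point is within $\eta$ of a listed point. The time is polynomial in $H$, the input length and $\log(1/\eta)$.*

**Proof:** List the origin, and treat each cell as follows. Let $K$ and $Z$ be the constants for (5), chosen to be integers. Put $\eta_1=\eta(nH)^{-C_1}$ with $C_1$ large, and $\gamma=\eta_1^Z/2$.

1. Cover the real ball of radius $K$ by polynomially many rational cubes of diameter at most $1/(4K)$. Keep those whose centres lie in $\Omega$ at distance at least $1/(2K)$ from $D$. By (3), they contain all roots on the real branch.
2. On each retained cube, expand the powers $(\phi_i\cdot u)^{p-1}$ about the centre. The binomial series converge with ratio at most $1/2$. Truncation and rounding give a polynomial map $\widetilde G$ with rational coefficients and $|\widetilde G-G|\le\gamma$. Its degree and bit size are polynomial in the stated parameters.
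3. Compute a point in each connected component of the part of $V\cap\{|\widetilde G|\le\gamma\}$ lying in the cube. In fixed dimension this takes polynomial time [1].
4. Round these points within $\eta_1$, map them to $w=z^bu$ and then to the original coordinates, and keep a maximal $\eta/2$-separated subfamily.

The sets in step 3 contain all the roots on the real branch, and they are contained in (4) with $\eta_1$ in place of $\eta$. They are thus covered by $Z$ balls of radius $2\eta_1$, so each component has diameter at most $4Z\eta_1$.

The map in step 4 has Lipschitz constant $\lesssim1$ on the region in question. For large $C_1$, every stationary point of the cell is therefore within $\eta/2$ of a computed point, and within $\eta$ of a retained one. At most one point is retained from each of the $Z$ balls. □

The list may also contain points that approximate non-real roots. We do not claim to identify those.

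## 4. Robust location and point charges

Write $\hat a_i=(1,a_i)\in\mathbb R^{m+1}$ and $\alpha=p/2-1$, so that $p<1$ means $\alpha<-1/2$. Let $n\ge m+1$ and $H\ge2$. We call (2) **$H$-conditioned** if
$$|a_i|\le H,\qquad \frac1H\le|q_i|\le H,\qquad |\det(\hat a_{i_0},\dots,\hat a_{i_m})|\ge\frac1H \tag{6}$$
for all distinct $i_0,\dots,i_m$. In this section the implied constants are uniform for $p$ in compact subsets of $(-\infty,1)$.

By (6), any $m+1$ or fewer of the $\hat a_i$ form a matrix with singular values $\asymp1$. Consequently $|a_i-a_j|\asymp1$ for $i\neq j$. Moreover, in any simplex spanned by the points, the edges at a vertex have singular values $\asymp1$, and the circumcentre has norm $\lesssim1$.

The powers in (2) branch along the complex cones $(x-a_i)\cdot(x-a_i)=0$. We first show that complex solutions stay away from these cones. Solutions may escape to infinity, so we use homogeneous coordinates, in which a finite point $x$ corresponds to a multiple of $(1,x,x\cdot x)$.

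**Proposition 4.1.** *Assume (6) and $p<1$. Let $u=(u_0,u',u_\infty)\in\mathbb C\times\mathbb C^m\times\mathbb C$ satisfy $|u|=1$ and $u'\cdot u'=u_0u_\infty$. Suppose that the numbers*
$$\rho_i=u_\infty-2a_i\cdot u'+|a_i|^2u_0$$
*are non-zero. Let $\lambda_i\in\mathbb C$ satisfy $1/(2H)\le|\lambda_i|\,|\rho_i|^{-\alpha}\le2H$. If $\sum_i\lambda_i\hat a_i$ and $\hat u=(u_0,u')$ are linearly dependent, then $\min_i|\rho_i|\gtrsim1$.*

**Proof:** Let $\varepsilon=\min_i|\rho_i|$, and suppose that $\varepsilon\le(nH)^{-C_0}$ with $C_0$ large. The implied constants below do not depend on $C_0$. Since $|u_\infty|\lesssim\varepsilon+|\hat u|$, we have $|\hat u|\gtrsim1$. Thus, for some $t\in\mathbb C$,
$$\sum_i\lambda_i\hat a_i=t\hat u. \tag{7}$$

Let $J=\{j:|\rho_j|\le\sqrt\varepsilon\}$. If this set has more than $m+1$ elements, keep only $m+1$ of them. We claim that
$$\operatorname{dist}\big(\hat u,\ \operatorname{span}_{\mathbb C}\{\hat a_j:j\in J\}\big)\lesssim\varepsilon^{1/4}. \tag{8}$$
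If $|J|=m+1$, the span is the whole space. Otherwise, the terms of (7) indexed by $J$ have a sum of norm $\gtrsim\varepsilon^\alpha$, and the remaining terms have a sum of norm $\lesssim\varepsilon^{\alpha/2}$. Hence $|t|\gtrsim\varepsilon^\alpha$. The distance in (8) is then $\lesssim\varepsilon^{-\alpha/2}\le\varepsilon^{1/4}$.

Let $c$ and $R$ be the circumcentre and circumradius of $\{a_j:j\in J\}$, taken in their affine hull. For a single point, $R=0$. Put
$$w=u'-u_0c,\qquad \kappa=u_\infty-2c\cdot u'+|c|^2u_0.$$
Expanding gives, for every index $j$,
$$w\cdot w=u_0\kappa,\qquad \rho_j=\kappa-2(a_j-c)\cdot w+|a_j-c|^2u_0. \tag{9}$$

Let $T$ be the complex span of the real vectors $a_i-a_j$ with $i,j\in J$. By (8), the component of $w$ orthogonal to $T$ is $\lesssim\varepsilon^{1/4}$. By (9),
$$2(a_i-a_j)\cdot w=\rho_j-\rho_i\qquad(i,j\in J),$$
so the component of $w$ in $T$ is $\lesssim\sqrt\varepsilon$. Using (9) once more, we obtain
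$$|w|\lesssim\varepsilon^{1/4},\qquad |\kappa+R^2u_0|\lesssim\varepsilon^{1/4}.$$
As $1=|u|\lesssim|u_0|+|w|+|\kappa|$, this forces $|u_0|\gtrsim1$. The identity
$$R^2u_0^2=u_0(\kappa+R^2u_0)-w\cdot w$$
now shows that $R^2\lesssim\varepsilon^{1/4}$. Two distinct points would give $R\gtrsim1$. So $J=\{i\}$ for some $i$, with $c=a_i$ and $|\kappa|=|\rho_i|=\varepsilon$.

For $j\ne i$, (9) gives $|\rho_j|\gtrsim1$, and hence $|\lambda_j|\lesssim1$. Equation (7) implies $\sum_j\lambda_j(u'-u_0a_j)=0$, so $|\lambda_i||w|\lesssim1$. On the other hand,
$$|w|^2\ge|w\cdot w|=|u_0|\varepsilon.$$
Therefore $\varepsilon^{\alpha+1/2}\lesssim1$. Since $\alpha+1/2<0$, we get $\varepsilon\gtrsim1$, which is a contradiction for large $C_0$. □

To apply Theorem 2.4, we take as residual the change in $m+1$ of the weights that would make a given point an exact solution.

**Theorem 4.2.** *Let $p<1$ be real. Under (6), equation (2) has at most $(nH)^{C(m,p)}$ solutions in $\mathbb R^m\setminus\{a_1,\dots,a_n\}$. The weights may have any signs, and the solutions need not be non-degenerate.*

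**Proof:** Translate so that $a_1=0$. This at most doubles $H$. For $\xi\in\mathbb C^m$ put
$$\sigma_i(\xi)=1-2a_i\cdot\xi+|a_i|^2\,\xi\cdot\xi,$$
so that $\sigma_1=1$. In $\mathbb C^{2m}$, with coordinates $(\xi,\omega)$, let
$$D=\Big\{\prod_i\sigma_i(\xi)=0\Big\},\qquad V=\{\xi\text{ and }\omega\text{ are linearly dependent}\}.$$
The variety $V$ consists of the $2\times m$ matrices of rank at most one. It is irreducible, of dimension $m+1$ and degree $m$.

Suppose first that $p$ is rational. Let $X$ be the finite covering that records a value of each $\sigma_i^\alpha$. Since $\hat a_1,\dots,\hat a_{m+1}$ form a basis, the equation
$$\sum_{i=1}^{m+1}G_i\,\sigma_i^\alpha\hat a_i+\sum_{i=1}^nq_i\sigma_i^\alpha\hat a_i=(\omega\cdot\xi,\ \omega) \tag{10}$$
defines a holomorphic map $G:X\to\mathbb C^{m+1}$. All the $\sigma_i$ are positive on $\Omega=\mathbb R^{2m}\setminus D$, and their positive powers define a real branch.

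*Solutions give roots.* Let $x$ solve (2), and put $\xi=x/|x|^2$. Then $\sigma_i=|x-a_i|^2/|x|^2$. With $S=\sum_iq_i\sigma_i^\alpha$, equation (2) reads $\sum_iq_i\sigma_i^\alpha a_i=Sx$. For $\omega=Sx$ we thus have $(\xi,\omega)\in V\cap\Omega$, $\omega\cdot\xi=S$ and $G=0$. Distinct solutions give distinct roots.

*The system is confined.* Take a point over $V$, on any sheet, with $|G|\le1/(2H)$. Put $\lambda_i=(q_i+G_i)\sigma_i^\alpha$, where $G_i=0$ for $i>m+1$. By (10),
$$\sum_i\lambda_i\hat a_i=(\omega\cdot\xi,\omega).$$
This vector and $(\xi\cdot\xi,\xi)$ are linearly dependent, because $\xi$ and $\omega$ are.

Let $\nu\ge1$ be the norm of $(\xi\cdot\xi,\xi,1)$. Apply Prop. 4.1 to $u=(\xi\cdot\xi,\xi,1)/\nu$, for which $\rho_i=\sigma_i/\nu$, and to the coefficients $\nu^{-\alpha}\lambda_i$. It gives $|\sigma_i|\gtrsim\nu$ for every $i$. The case $i=1$ shows that $\nu\lesssim1$. Hence
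$$|\xi|\lesssim1,\qquad |\sigma_i|\asymp1,\qquad |\omega|=\Big|\sum_i\lambda_ia_i\Big|\lesssim1.$$
The gradient of each $\sigma_i$ is $\lesssim1$ within unit distance of $\xi$, so the distance to $D$ is $\gtrsim1$. Solving (10) for $G$ and differentiating gives $\|G'\|\lesssim1$.

The system is therefore $K$-confined with $K=(nH)^C$, and Theorem 2.4 proves the rational case. The constants $K$ and $Z$ are locally uniform in $p$ and do not depend on its denominator.

*Irrational exponents.* Take any $l$ distinct solutions of (2), and the corresponding points of $V\cap\Omega$. Choose $\eta\le1/Z$ so that these points are at least $2\eta$ apart. At each of them, the real branch of (10) depends continuously on the exponent. For a rational exponent close enough to $p$, all $l$ points therefore lie in the set (4). Theorem 2.4 gives $l\le Z$. □

### 4.1. Comparison with the bounds for Maxwell's problem

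A non-zero integer determinant has absolute value at least $1$. Taking $m=3$ and $p=-1$ in Theorem 4.2 thus gives the following.

**Corollary 4.3.** *There is an absolute constant $C$ with the following property. Place $n\ge4$ non-zero integer charges at points of $\mathbb Z^3$, no four of them coplanar. If all charges and coordinates have absolute value at most $H$, then the electric field has at most $(nH)^C$ equilibria.*

Such configurations exist with $H\le2n$. For a prime $\ell$ between $n$ and $2n$, take the points $(j,\ j^2\bmod\ell,\ j^3\bmod\ell)$ with $0\le j<n$. Their determinants are non-zero modulo $\ell$ by Vandermonde's formula.

The bounds of [8, 9, 11, 17] involve no condition number, and they are at least exponential in $n$ for every configuration. Theorem 4.2 gives a polynomial bound when $H=n^{O(1)}$ and a subexponential bound when $H=2^{o(n)}$. To our knowledge, no subexponential bound was known in either range. A family with superpolynomially many equilibria, if one exists, must violate (6) for every polynomial choice of $H$.

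## 5. Conclusion

In fixed dimension and for well-conditioned data, the exponentially many branches of the fractional powers in (1) and (2) do not lead to exponentially many stationary points. The infinite slope of the penalty confines the complex solutions, and a holomorphic weight then separates one sheet from the others.

Our bounds are polynomial in $H$ rather than in $\log H$, and we have not optimized their exponents. They cover neither the constrained form of (1) nor data outside general position. In particular, whether Maxwell's problem has a polynomial bound in $n$ alone is still open.

## References

[1] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.

[2] G. Binyamini, A. Kiro, A. Logunov, D. Novikov, and D. Zakharov. Estimating the number of real zeros of linear combinations of radicals of polynomials. arXiv:2609.02871, 2026.

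[3] E. Bombieri. Algebraic values of meromorphic maps. *Invent. Math.*, 10:267–287, 1970.

[4] E. M. Chirka. *Complex Analytic Sets*. Kluwer, 1989.

[5] M. Cornalba and B. Shiffman. A counterexample to the "transcendental Bezout problem". *Ann. of Math.*, 96:402–406, 1972.

[6] M. Das Gupta and S. Kumar. Non-convex p-norm projection for robust sparsity. In *ICCV*, pages 1593–1600, 2013.

[7] J.-P. Demailly. Estimations $L^2$ pour l'opérateur $\bar\partial$ d'un fibré vectoriel holomorphe semi-positif au-dessus d'une variété kählérienne complète. *Ann. Sci. École Norm. Sup.*, 15:457–511, 1982.

[8] H. Edelsbrunner, C. Fillmore, and G. Oliveira. Counting equilibria of the electrostatic potential. arXiv:2501.05315, 2025.

[9] A. Enciso and D. Peralta-Salas. The finiteness conjecture for equilibria of electric fields generated by point charges of one sign. arXiv:2609.03965, 2026.

[10] A. Gabrielov, D. Novikov, T. Novikov, and B. Shapiro. From 12 to 6: sharpening the three-charge bound in Maxwell's problem. arXiv:2607.28785, 2026.

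[11] A. Gabrielov, D. Novikov, and B. Shapiro. Mystery of point charges. *Proc. London Math. Soc.*, 95:443–472, 2007.

[12] L. Hörmander. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Math.*, 113:89–152, 1965.

[13] P. Koiran, N. Portier, and S. Tavenas. A Wronskian approach to the real τ-conjecture. *J. Symbolic Comput.*, 68:195–214, 2015.

[14] T. Napier and M. Ramachandran. The $L^2$ $\bar\partial$-method, weak Lefschetz theorems, and the topology of Kähler manifolds. *J. Amer. Math. Soc.*, 11:375–396, 1998.

[15] J.-H. Won, K. Lange, and J. Xu. A unified analysis of convex and non-convex $\ell_p$-ball projection problems. arXiv:2203.00564, 2022.

[16] X. Yang, J. Wang, and H. Wang. Towards an efficient approach for the nonconvex $\ell_p$ ball projection: algorithm and analysis. arXiv:2101.01350, 2021.

[17] V. Zolotov. Upper bounds for the number of isolated critical points via the Thom–Milnor theorem. *Anal. Math. Phys.*, 13, 2023.
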